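# Lost in the Closure: On Safety Equivalence for Abstractions of Multi-Threaded Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *monotone closure* of a multi-threaded Boolean program sends to a sink every thread that would block the move of another. Kaiser, Kroening and Wahl state that, for predicate abstractions of asynchronous programs, the closure is monotone and is safe exactly when the abstraction is. We show that this theorem is false as stated: a two-statement program with one predicate refutes it for every thread count $n\ge2$. We give short direct proofs of the parts that hold and characterize when the closure is safe for all thread counts. If there are no inter-thread predicates, adding finitely many existentially quantified shared predicates makes the full statement true for the refined abstraction. For linear-arithmetic programs with shared predicates and one inter-thread predicate, no such repair is computable: no sound, terminating algorithm verifies all programs whose abstraction is safe.

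## 1 Introduction

This paper concerns shared-variable programs run by an unknown number of threads. Kaiser, Kroening and Wahl [9] verify such a program $\mathcal P$ in two stages. Predicate abstraction first turns it into a finite template $\tilde{\mathcal P}$, in which a waiting thread may block the executing one. A closure operator then removes the blocking and yields a monotone template $\tilde{\mathcal P}_m$, whose safety is decidable. Their main theorem says that the second stage costs no precision.

**Claim** ([9, Thm. 11]). *For every asynchronous program $\mathcal P$ with parametric abstraction $\tilde{\mathcal P}$:*

- **monotonicity:** *$\tilde{\mathcal P}_m$ is monotone;*
- **soundness:** *if $(\tilde{\mathcal P}_m)^n$ is safe, so is $\tilde{\mathcal P}^n$;*
- **precision:** *if $\tilde{\mathcal P}^n$ is safe, so is $(\tilde{\mathcal P}_m)^n$.*

Our aim was a simpler proof of this Claim at full strength. We do not give one, because **the precision part is false**. It fails for each $n\ge2$, and it also fails if "safe" is read as "safe for all $n$". The reason is that a waiting thread may hold the only record of a fact about the shared variables. Discarding the thread discards the fact.

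We prove the following instead. First, monotonicity and soundness hold for every template and take a few lines each. The same argument yields an exact condition for the closure to be safe for all $n$ (Theorem 4). Second, we give the counterexample and locate the faulty step in the original proof (Theorem 6). Third, in the absence of inter-thread predicates, all three parts hold after a canonical enlargement of the predicate set (Theorem 7). Finally, neither the restriction on predicates nor the refinement can be avoided by computing some other monotone template (Corollary 9).

Complete proofs are in the appendix. They use no result of [9]. The only outside facts needed are Dickson's lemma, the backward reachability algorithm, the decidability of linear integer arithmetic, and the undecidability of halting for two-counter machines. Theorems 4, 6 and 7 need none of these.

## 2 Parametric Abstraction and Its Monotone Closure

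This section restates the definitions of [9], with sets in place of formulas.

### 2.1 Input Programs and Predicates

An *asynchronous program* $\mathcal P$ has a set $S$ of shared states, a set $L$ of local states, initial pairs $\mathcal I\subseteq S\times L$, and transitions $\mathcal R\subseteq(S\times L)^2$. Each local state includes a location $\mathit{pc}$ from a finite set, which contains an error location $\mathit{err}$.

A state of $\mathcal P^n$ is a tuple $v=(s,l_1,\dots,l_n)$. It is initial if every $(s,l_i)$ lies in $\mathcal I$. In a step, one *active* thread $a$ updates $(s,l_a)$ according to $\mathcal R$. The other, *passive* threads keep their local states.

An $n$-thread system is *safe* if no execution from an initial state puts a thread at $\mathit{err}$. A program is safe if it is safe for all thread counts.

Fix finitely many predicates $Q(s,l,l_P)$, where $l_P$ denotes the local state of another thread. A predicate is *inter-thread* if it mentions $l_P$, and *shared* if it mentions only $s$. For $n\ge2$, the *$Q$-bit* of thread $a$ in $v$ is the truth value of
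$$\bigwedge_{p\ne a}Q(s,l_a,l_p).$$
The abstract local state $\alpha_a(v)$ consists of the location and the bits of thread $a$. As in [9], locations are kept exactly; one may equally regard them as predicates $\mathit{pc}=\ell$. Put $\alpha(v)=(\alpha_1(v),\dots,\alpha_n(v))$.

### 2.2 Dual-Reference Programs

A *dual-reference (DR) program* $\mathcal D$ consists of a finite set $X$ of local states and relations $J\subseteq X^2$ and $T\subseteq X^4$. For $n\ge2$, the states of $\mathcal D^n$ are the tuples $u\in X^n$, with the following semantics.

- The state $u$ is initial if, for some $a$, we have $(u_a,u_p)\in J$ for all $p\neq a$.
- There is a step $u\to u'$ with active thread $a$ if $(u_a,u_p,u'_a,u'_p)\in T$ for all $p\ne a$.

**Definition 1.** Let $k$ be the number of inter-thread predicates, and let $b=4k+2$. The **parametric abstraction** $\tilde{\mathcal P}$ is the DR program over the abstract local states with
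$$
\begin{aligned}
J&=\{(\alpha_1(v),\alpha_2(v)) : v\text{ is initial in }\mathcal P^b\},\\
T&=\{(\alpha_1(v),\alpha_2(v),\alpha_1(v'),\alpha_2(v')) : v\to v'\text{ is a step of thread 1 in }\mathcal P^b\}.
\end{aligned}
$$

We call the step $v\to v'$ a *witness* of the tuple it contributes. As usual in existential abstraction, $v$ need not be reachable.

**Lemma 2.** *For $n\ge b$, the map $\alpha$ sends initial states and steps of $\mathcal P^n$ to initial states and steps of $\tilde{\mathcal P}^n$. If $\tilde{\mathcal P}$ is safe, so is $\mathcal P$.*

### 2.3 The Monotone Closure

Write $u\preceq w$ if every local state occurs in $w$ at least as often as in $u$. A DR program is *monotone* if, whenever $u\to u'$ and $u\preceq w$, there is a step $w\to w'$ with $u'\preceq w'$.

Call $(x,x')$ a *move* of $\mathcal D$ if $(x,y,x',y')\in T$ for some $y,y'$. A local state $y$ *blocks* this move if no $y'$ satisfies $(x,y,x',y')\in T$. The triples $(x,y,x')$ in which $y$ blocks the move $(x,x')$ form the "non-monotone fragment" of [9, Def. 8].

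**Definition 3** ([9, Def. 10]). Extend $X$ by *sunk* local states, which have a fresh location $\ell_\bot$ and occur in neither $J$ nor $T$. The **monotone closure** $\mathcal D_m$ has the same $J$ and the transitions
$$T_m=T\cup\{(x,y,x',y') : (x,x')\text{ is a move},\ y\text{ blocks it},\ y'\text{ is sunk}\}.$$

## 3 From Monotonicity to Safety

### 3.1 What the Closure Preserves

A passive thread either has a successor under $T$ or can be sunk. Hence:

$$\text{For every move }(x,x')\text{ and every }y,\text{ some }y'\text{ satisfies }(x,y,x',y')\in T_m.\tag{1}$$

So any step can be extended to additional threads, which is monotonicity. Soundness follows from $T\subseteq T_m$.

To describe the precision of the closure, regard each move $(x,x')$ as a step between one-thread tuples. A *downward invariant* of $\mathcal D$ is a set of nonempty tuples over $X$ that

- contains all initial states, and no tuple with a thread at $\mathit{err}$;
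- is closed under steps; and
- is closed under passing to $\preceq$-smaller nonempty tuples.

**Theorem 4.** *Let $\mathcal D$ be any DR program.*

*(i) $\mathcal D_m$ is monotone.*

*(ii) For each $n\geq2$, if $(\mathcal D_m)^n$ is safe, so is $\mathcal D^n$.*

*(iii) $\mathcal D_m$ is safe for all thread counts if and only if $\mathcal D$ has a downward invariant.*

The benefit of monotonicity is the following standard fact.

**Lemma 5.** *Safety for all thread counts is decidable for monotone DR programs.*

### 3.2 What the Closure Loses

Consider the program in Figure 1, abstracted against the single predicate $\mathtt s=\mathtt l$.

```
shared s in {0,1,2}, initially 0
local  l in {0,1},   initially arbitrary

ℓ1:  s := l
ℓ2:  if s = 2 then goto err else goto ℓ3
```

**Figure 1.** Threads start at $\ell_1$. Locations $\ell_3$ and $\mathit{err}$ have no statements.

**Theorem 6.** *For this program and predicate, and for every $n\ge2$, the system $\tilde{\mathcal P}^n$ is safe and $(\tilde{\mathcal P}_m)^n$ is unsafe.*

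The thread that last wrote $\mathtt s$ has a true bit, and a true bit implies $\mathtt s\le1$. That thread cannot move to $\mathit{err}$, and it blocks every other thread from doing so. The closure simply sinks it, as Table 1 shows.

| After | Thread 1 | Thread 2 | Concrete $(\mathtt s,\mathtt l_1,\mathtt l_2)$ |
|---|---|---|---|
| initialization | $(\ell_1,\mathsf T)$ | $(\ell_1,\mathsf F)$ | $(0,0,1)$ |
| thread 1 assigns | $(\ell_2,\mathsf T)$ | $(\ell_1,\mathsf F)$ | $(0,0,1)$ |
| thread 2 assigns | $(\ell_2,\mathsf F)$ | $(\ell_2,\mathsf T)$ | $(1,0,1)$ |
| thread 1 tests (closure only) | $(\mathit{err},\mathsf F)$ | sunk | none |

**Table 1.** An execution of $(\tilde{\mathcal P}_m)^2$ that reaches the error location.

*Where the original proof fails.* The argument in [9, App. I] needs the abstract states that cannot reach an error to be downward closed. It derives this from the assertion that, for $u\preceq w$, every concretization of $u$ lies below a concretization of $w$. In our example, take
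$$u=\big((\ell_2,\mathsf F),(\ell_1,\mathsf F)\big)\ \preceq\ w=\big((\ell_2,\mathsf F),(\ell_2,\mathsf T),(\ell_1,\mathsf F)\big).$$
The state $w$ is reachable: start with local values $0,1,0$ and let threads 1 and 2 assign, in that order. By Theorem 6, $w$ cannot reach an error. But $u$ has concretizations with $\mathtt s=2$, which $w$ lacks, and these witness a step from $u$ to $\mathit{err}$. Both the assertion and its consequence therefore fail.

## 4 Restoring Safety Equivalence

### 4.1 Abstractions Without Inter-Thread Predicates

The counterexample suggests a remedy: every thread should record whatever another thread's abstract state could reveal about the shared state.

Suppose no predicate is inter-thread. Then $\alpha_a(v)$ depends only on $(s,l_a)$, and we write it as $\beta(s,l_a)\in X$. Let
$$\sigma(s)=\{\beta(s,l): l\in L\}$$
be the set of abstract local states compatible with $s$. For each $x\in X$, add the shared predicate $\exists l:\beta(s,l)=x$. Together these $|X|$ predicates record $\sigma(s)$. Let $\tilde{\mathcal P}^+$ be the parametric abstraction for the enlarged predicate set. In Figure 1, the new predicates amount to $\mathtt s\ne2$.

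**Theorem 7.** *Let $\mathcal P$ be any asynchronous program, and suppose no predicate is inter-thread. Then $\tilde{\mathcal P}^+_m$ is monotone. For every $n\ge2$, the systems $(\tilde{\mathcal P}^+)^n$ and $(\tilde{\mathcal P}^+_m)^n$ have the same executions from initial states, and*
$$\tilde{\mathcal P}^n\text{ safe}\ \Longrightarrow\ (\tilde{\mathcal P}^+)^n\text{ safe}\ \Longleftrightarrow\ (\tilde{\mathcal P}^+_m)^n\text{ safe}\ \Longrightarrow\ \mathcal P^n\text{ safe}.$$

If the program and predicates are written in a decidable first-order theory, such as linear integer arithmetic, then $\tilde{\mathcal P}^+_m$ is computable. Lemma 5 then provides, for this predicate class, what the Claim was meant to provide: a sound, terminating method that succeeds whenever $\tilde{\mathcal P}$ is safe. The price is a number of new predicates that can be exponential in the number of old ones.

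### 4.2 Limits of Any Repair

Theorem 7 excludes inter-thread predicates, and it refines the abstraction. Both features are unavoidable in general.

**Theorem 8.** *From a two-counter machine $M$ one can compute:*

*(i) a linear-arithmetic asynchronous program $\mathcal P$, with shared predicates and one inter-thread predicate, such that*
$$M\text{ halts}\iff\mathcal P\text{ is unsafe}\iff\tilde{\mathcal P}\text{ is unsafe};$$

*(ii) a finite-state asynchronous program $\mathcal P$, with no inter-thread predicate, such that $M$ halts if and only if $\tilde{\mathcal P}$ is unsafe.*

In both reductions, a counter is represented by the threads at one location. Their bits record that a shared variable is nonzero, so they block the zero test.

**Corollary 9.** *(i) No terminating algorithm, given a linear-arithmetic program and predicates of which at most one is inter-thread, accepts whenever $\tilde{\mathcal P}$ is safe and rejects whenever $\mathcal P$ is unsafe. In particular, one cannot compute from such inputs a monotone DR program $\mathcal D$ with*
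$$\tilde{\mathcal P}\text{ safe}\Longrightarrow\mathcal D\text{ safe}\Longrightarrow\mathcal P\text{ safe}.$$

*(ii) Even for finite-state programs without inter-thread predicates, no algorithm computes a monotone DR program that is safe if and only if $\tilde{\mathcal P}$ is.*

## 5 Comparison with Related Work

The framework is due to Kaiser, Kroening and Wahl. Our statements about their work refer to the technical report [9]; we have not compared its conference and journal versions. We know of no earlier correction of the Claim, and of no alternative proof.

Several of our arguments come from that report. Lemma 2 uses its thread-selection argument [9, Thm. 3]. Property (1) is its local criterion for monotonicity [9, Thm. 7]. We apply it directly to the closure, which makes the detour through [9, Lemmas 6 and 9] unnecessary. The encoding of counters by threads is used in [9, Thm. 5] for arbitrary Boolean DR programs. Theorem 8 adds that undecidability arises among actual abstractions of asynchronous programs.

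Removing threads that violate a universal guard goes back to Bingham and Hu [5] and to the monotonic abstraction of Abdulla et al. [3]. Alberti, Ghilardi and Sharygina [4] explain it as a crash-failure semantics. Spurious errors are well known in that setting, and Abdulla et al. [2] eliminate them by refinement. Theorem 6 shows that an asynchronous input program does not prevent them. Theorem 4(iii) is the DR form of a known connection between such abstractions and universally quantified invariants; see Karbyshev et al. [10] and Padon et al. [12].

Donaldson et al. [6] study abstraction with predicates that mix shared and local variables. The assignment $\mathtt s:=\mathtt l$ with predicate $\mathtt s=\mathtt l$, which we use in Figure 1, is their running example. Ganjei et al. [8] relate shared variables to thread counts through dedicated counting predicates. Theorem 8(i) obtains a relation of this kind from one inter-thread predicate.

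## 6 Concluding Remarks

The monotone closure remains a sound verification method. A verdict of "safe", such as the one reported for the ticket lock in [9], relies only on the parts of the Claim that hold. An error found in the closure, however, may be absent from the abstraction. Without inter-thread predicates, one refinement step removes this discrepancy. With them, every sound, terminating method must fail on some programs whose abstraction is safe.

# Supplemental Material

## A Proof of Lemma 2

Let $v\to v'$ be a step of thread $a$ in $\mathcal P^n$, and let $p\ne a$. Threads $a$ and $p$ have $4k$ inter-thread bits in $v$ and $v'$ together. For each false one, choose a thread that falsifies it. Keep $a$, $p$, the chosen threads, and enough others to make $b$ in total.

Deleting the remaining threads leaves the bits of $a$ and $p$ unchanged. After renumbering, we have a witness of $(\alpha_a(v),\alpha_p(v),\alpha_a(v'),\alpha_p(v'))$. Since $p$ was arbitrary, $\alpha(v)\to\alpha(v')$. The same selection, applied to $v$ alone, handles initial states.

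An error execution of $\mathcal P$ can be padded to at least $b$ threads with idle copies of one thread's initial local state. Its image under $\alpha$ is an error execution of $\tilde{\mathcal P}$. ∎

## B Proof of Theorem 4

(i) Let $u\to u'$ be a step of $\mathcal D_m$, and let $u\preceq w$. The active thread performs a move of $\mathcal D$, by the definition of $T_m$. Let the threads of $w$ that match $u$ behave as in the given step, and give every other thread a successor by (1). The result is a step $w\to w'$ with $u'\preceq w'$. This construction also works when $u\to u'$ is a one-thread step.

(ii) The initial states agree, and $T\subseteq T_m$.

(iii) Suppose $\mathcal D_m$ is safe. Let $H$ consist of the nonempty tuples without sunk threads that lie below some reachable state of $\mathcal D_m$. This set contains the initial states, contains no error, and is downward closed. The construction in (i) shows that it is closed under steps of $\mathcal D$, including one-thread steps.

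Conversely, let $H$ be a downward invariant. Write $\mathrm{live}(u)$ for $u$ without its sunk threads. We show by induction that $\mathrm{live}(u)\in H$ for every reachable state $u$ of $\mathcal D_m$, which implies safety. This is clear for initial states.

Consider a step $u\to u'$ with active thread $a$, and let $K$ be the set of threads that are not sunk in $u'$. Thread $a$ performs a move, so it is sunk in neither state. For $p\in K\setminus\{a\}$, the tuple $(u_a,u_p,u'_a,u'_p)$ lies in $T$, because $u'_p$ is not sunk. In particular, $u_p$ is not sunk either. Hence
$$\mathrm{live}(u)\ \succeq\ u|_K\ \to\ u'|_K=\mathrm{live}(u'),$$
where the arrow is a step of $\mathcal D$, possibly with one thread. The closure properties of $H$ give $\mathrm{live}(u')\in H$. ∎

## C Proof of Lemma 5

We use the backward reachability theorem [1, 7]. Let a transition system be monotone for a decidable well-quasi-order. Suppose that, for each state $u$, one can compute the minimal states having a successor $\succeq u$. Then, from the minimal elements of an upward-closed set $U$, one can compute the finitely many minimal elements of the upward-closed set of states that can reach $U$.

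Identify DR states up to permutation. The order $\preceq$ is a well-quasi-order by Dickson's lemma. The error states form an upward-closed set whose minimal elements have two threads.

If $w\to w'\succeq u$, keep only the active thread, one passive thread, and the threads that match $u$ in $w'$. This is again a step whose target covers $u$. So the required minimal states have at most $|u|+2$ threads and can be found by enumeration.

Likewise, if an initial state covers $u$, then so does one with at most $|u|+2$ threads. We can therefore test whether an initial state covers one of the computed minimal elements. ∎

## D Proof of Theorem 6

Here $k=0$ and $b=2$.

*The abstraction is safe.* We show that every reachable state of $\tilde{\mathcal P}^n$ satisfies the following property:

> No thread is at $\mathit{err}$, and either all threads are at $\ell_1$ or some thread has bit $\mathsf T$.

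Initially all threads are at $\ell_1$. Consider a step with active thread $a$. Passive threads keep their locations, since they do so in every witness.

If $a$ is at $\ell_1$, every witness executes $\mathtt s:=\mathtt l$. So $a$ ends in $(\ell_2,\mathsf T)$, and the property is preserved.

Otherwise $a$ is at $\ell_2$, so some thread $t$ has bit $\mathsf T$. Choose $p\ne a$ with $t\in\{a,p\}$, and take a witness for the pair $a,p$. In that witness, $\mathtt s$ equals the local value of $t$, so $\mathtt s\le1$. Thread $a$ therefore goes to $\ell_3$. The test changes neither $\mathtt s$ nor any $\mathtt l$, so $t$ keeps its bit. The property is again preserved.

*The closure is unsafe.* Start $\mathcal P^n$ with $\mathtt l_1=0$ and $\mathtt l_2=1$. Let thread 1 and then thread 2 execute $\ell_1$. By Lemma 2, the image of this execution is an execution of $\tilde{\mathcal P}^n$, and hence of the closure. It leaves thread 1 in $(\ell_2,\mathsf F)$.

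The pair $\big((\ell_2,\mathsf F),(\mathit{err},\mathsf F)\big)$ is a move, witnessed by executing the test in a state with $\mathtt s=2$. By (1), thread 1 can perform this move in the closure, whatever the states of the other threads. ∎

## E Proof of Theorem 7

Monotonicity is Theorem 4(i). Both abstractions have $b=2$. The local states of $\tilde{\mathcal P}^+$ are pairs $(x,\Sigma)$ with $x\in X$ and $\Sigma\subseteq X$, and $(s,l)$ is abstracted to $(\beta(s,l),\sigma(s))$.

Call a tuple *coherent* if it has the form $((x_1,\Sigma),\dots,(x_n,\Sigma))$ with all $x_i\in\Sigma$. The abstraction of any concrete two-thread state is coherent. The definitions of initial states and steps pair every other thread with one thread $a$. Hence all initial states and all targets of steps of $(\tilde{\mathcal P}^+)^n$ are coherent.

We claim that, in a coherent state, no thread blocks a move of another. Take a move from $(x,\Sigma)$, with a witness in which the active thread performs $(s,l)\to(s',l')$. Then $\sigma(s)=\Sigma$. Any other thread has a state $(y,\Sigma)$ with $y\in\sigma(s)$, so $y=\beta(s,l^*)$ for some $l^*\in L$. By asynchrony,
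$$(s,l,l^*)\to(s',l',l^*)$$
is a step of $\mathcal P^2$. As there are no inter-thread predicates, it witnesses the same move, now with passive state $(y,\Sigma)$. This proves the claim.

Thus no tuple added by the closure applies in a coherent state. By induction on length, $(\tilde{\mathcal P}^+)^n$ and $(\tilde{\mathcal P}^+_m)^n$ have the same executions.

Dropping $\Sigma$ maps executions of $(\tilde{\mathcal P}^+)^n$ to executions of $\tilde{\mathcal P}^n$, since the same concrete initial states and witnesses serve for both. This gives the first implication. The last follows from Lemma 2 with $b=2$. ∎

## F Proof of Theorem 8

A two-counter machine has finitely many control states, including $q_0$ and $q_{\rm halt}$. Each non-halting state has exactly one instruction, of one of two forms:

- increment counter $i$ and go to $r$;
- if counter $i$ is zero, go to $r$; otherwise decrement it and go to $r'$.

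Whether the machine reaches $q_{\rm halt}$ from $(q_0,0,0)$ is undecidable [11].

**Part (i).** The program has shared variables $q$, ranging over control states, and $c_1,c_2\in\mathbb N$. Each thread has a local *number* $z\in\mathbb N$ and a location in $\{d_0,d_1,d_2,\mathit{err}\}$. Initially $q=q_0$, $c_1=c_2=z=0$ and $\mathit{pc}=d_0$. The following statements are atomic, with assignments performed from left to right.

| Instruction at $q$ | Guard | Effect |
|---|---|---|
| increment | $\mathit{pc}=d_0$ | $c_i:=c_i+1;\ z:=c_i;\ \mathit{pc}:=d_i;\ q:=r$ |
| test, zero branch | $\mathit{pc}=d_0\wedge c_i=0$ | $q:=r$ |
| test, decrement branch | $\mathit{pc}=d_i\wedge z=c_i>0$ | $c_i:=c_i-1;\ \mathit{pc}:=d_0;\ q:=r'$ |
| halt | $\mathit{pc}=d_0$ | $\mathit{pc}:=\mathit{err}$ |

Let $B$ be the formula $\bigwedge_{i=1,2}(\mathit{pc}=d_i\Rightarrow1\le z\le c_i)$, and let $B_P$ be its copy for the passive thread. The predicates are $q=r$, for each control state $r$, and
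$$Q\ ::\ B\wedge B_P\wedge\big(\mathit{pc}=\mathit{pc}_P\in\{d_1,d_2\}\Rightarrow z\ne z_P\big).$$
A true $Q$-bit of thread $t$ says two things. First, *every* thread satisfies $B$. Second, if $t$ is at $d_1$ or $d_2$, no other thread at that location has the same number.

*If $M$ halts, $\mathcal P$ is unsafe.* Take more threads than the largest sum of the counters in the run. Follow the run, maintaining that the threads at $d_i$ carry the numbers $1,\dots,c_i$, once each. Some thread is always at $d_0$, so the required statement is always enabled. At the end, a thread moves to $\mathit{err}$.

*If $\mathcal P$ is unsafe, so is $\tilde{\mathcal P}$.* This is Lemma 2.

*If $\tilde{\mathcal P}$ is unsafe, $M$ halts.* Let $N_i$ be the number of threads at $d_i$. We show that, until a thread enters $\mathit{err}$, every state of an abstract execution has these properties:

> All $Q$-bits are true, all threads record the same control state $q$, and $M$ can reach $(q,N_1,N_2)$.

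They hold initially. Consider a step with active thread $a$. Its location and recorded control state determine the statement, so the witnesses for all passive threads execute the same one.

Fix $p\ne a$ and its witness. Before the step, all threads of the witness satisfy $B$, and the uniqueness condition holds for $a$ and $p$. There are three cases other than halting.

- *Increment.* Thread $a$ receives the new value of $c_i$, which exceeds all numbers previously at $d_i$. So $B$ and both uniqueness conditions persist. The count $N_i$ increases by one.
- *Decrement.* Thread $a$ was the only thread at $d_i$ with number $c_i$. All remaining numbers there are at most $c_i-1$, so $B$ and both uniqueness conditions persist. The count $N_i$ was positive and decreases by one.
- *Zero branch.* Only $q$ changes. Since $c_i=0$ and $p$ satisfies $B$, thread $p$ is not at $d_i$. This holds for every $p\neq a$, and $a$ is at $d_0$. Hence $N_i=0$.

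In each case, $a$ and $p$ keep true $Q$-bits and record the new control state, and $(q,N_1,N_2)$ makes a step of $M$. This completes the induction. A step into $\mathit{err}$ requires $q=q_{\rm halt}$, so $M$ halts.

**Part (ii).** Modify the program as follows. Remove $z$, and make $c_1,c_2$ Boolean flags, initially $0$. An increment sets $c_i:=1$. A decrement has guard $\mathit{pc}=d_i$ and leaves the flags unchanged. The other guards and the updates of $\mathit{pc}$ and $q$ are as before. Replace $Q$ by
$$Q'\ ::\ \bigwedge_{i=1,2}(\mathit{pc}=d_i\Rightarrow c_i=1).$$

All $Q'$-bits stay true, because entering $d_i$ sets $c_i$ and no statement clears a flag. A witness of a zero branch has $c_i=0$, so its passive thread is not at $d_i$. As in part (i), abstract executions therefore follow the run of $M$, and an abstract error implies that $M$ halts.

Conversely, suppose $M$ halts, and take $n\ge2$ larger than every counter sum in its run. Consider an abstract state with true $Q'$-bits that represents a configuration $(q,N_1,N_2)$ of the run. It is the image of the concrete state with the same locations and control state, in which $c_j=1$ exactly if $N_j>0$.

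In this concrete state, the statement for the next step of $M$ is enabled, or the halt statement if $q=q_{\rm halt}$. Lemma 2, which does not require reachability, turns it into an abstract step. Starting from the image of the initial state, $\tilde{\mathcal P}^n$ thus follows the whole run and reaches $\mathit{err}$. ∎

## G Proof of Corollary 9

An algorithm as in (i), applied to the programs of Theorem 8(i), would decide halting. A computable $\mathcal D$ as in (i) would yield such an algorithm by Lemma 5. A construction as in (ii), followed by Lemma 5, would decide halting by Theorem 8(ii). ∎
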